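# The Price of Nonlinearity in Extrapolation under Gaussian Correlation Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a linear model survives a distribution shift can be read off two covariance matrices. We ask what the same check says about additive models $f(x)=\sum_{i=1}^d f_i(x_i)$ with arbitrary components. For Gaussian features with matching marginals, existing guarantees depend on the smallest eigenvalue of the source covariance, and can be vacuous even when linear models extrapolate almost perfectly. We prove that if the shift multiplies the error of every linear model by at most $c$, then it multiplies the error of every additive model by at most $3d^5(2c-1)^{d-1}$. No eigenvalue or smoothness condition is needed. For every $c>1$, the bound is optimal up to a factor polynomial in $d$. For vector-valued features, no bound of this kind exists. With two blocks of features, the worst-case factor has order $\sqrt{c/\lambda_{\min}}$, and this order is reached by blocks of dimension two.

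## 1 Introduction

Features used in prediction are often nearly redundant. Two sensors may measure almost the same quantity, both where a model is trained and where it is deployed. Such redundancy makes the source covariance $\Sigma_P$ nearly singular, but it does not hurt linear models. Their extrapolation depends only on the smallest $c$ for which the target covariance satisfies $\Sigma_Q\preceq c\,\Sigma_P$.

The known guarantees for nonlinear models take a different form. Dong and Ma (2022) study additive models $\sum_i f_i(x_i)$ when $P$ and $Q$ are pairwise Gaussian with the same standardized marginals. They bound the ratio of target error to source error by $d/\lambda_{\min}(\Sigma_P)$. An inequality of Guo and Zhang (2022) gives the stronger bound $\lambda_{\max}(\Sigma_Q)/\lambda_{\min}(\Sigma_P)$. Dong and Ma point out that linear models obey a similar bound. That observation compares two upper bounds, and it leaves open how the two error ratios themselves are related:

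> *If linear models extrapolate from $P$ to $Q$, must additive nonlinear models extrapolate too, and at what price?*

The direct argument gives nothing. It loses a factor $c^n$ on the component of Hermite degree $n$, and arbitrary functions have components of every degree.

We show that the answer is yes, and we determine the price. Among all shifts with linear error ratio at most $c>1$, the largest additive error ratio $\Phi_d(c)$ satisfies

$$
\frac{(2c-1)^{d-1}}{3\sqrt d}\;\le\;\Phi_d(c)\;\le\;3d^5\,(2c-1)^{d-1}\tag{1}
$$

(Theorems 3.1 and 4.1). This has three consequences.

- For a fixed number of features, the price is polynomial in $c$, of degree exactly $d-1$.
- For fixed $c$, it is exponential in $d$, with base exactly $2c-1$.
- It is polynomial in $d$ if and only if $c=1+O(\log d/d)$.

Up to the polynomial factor, (1) is also the price paid by a univariate polynomial of degree $d-1$ when the variance of its Gaussian input is multiplied by $c$. Thus the number of features acts as an effective degree, however rough the components are.

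The answer changes when the features are vectors. For two Gaussian blocks, Dong and Ma prove the bound $2/\lambda_{\min}(\Sigma_P)$. We prove the bound $6+2\sqrt{c/\lambda_{\min}(\Sigma_P)}$ and show that its order is optimal (Theorems 3.3 and 4.2). In this setting the eigenvalue cannot be removed.

The core of the paper is a comparison between the entrywise powers of two correlation matrices that is uniform in the power. We expand a sum of $d$ tensor powers so that every costly step annihilates one of the $d$ summands. Only $d-1$ costly steps can then occur, whatever the degree.

## 2 Problem Setup

Following Dong and Ma (2022), we measure the extrapolation of a linear space of models $\mathcal F$ by the restricted error ratio

$$
\tau(P,Q,\mathcal F)=\sup_{f\in\mathcal F}\frac{\mathbb E_Q[f(x)^2]}{\mathbb E_P[f(x)^2]},\qquad 0/0=0 .
$$

Here $f$ stands for the difference between a learned model and the ground truth. We write $\tau_{\rm lin}$ for the ratio of the linear functions, and $\tau_{\rm add}$ for the ratio of the class $\{\sum_i f_i(x_i):\mathbb E_P[f_i(x_i)^2]<\infty\}$.

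A *Gaussian correlation shift* is a pair of distributions $P,Q$ on $\mathbb R^d$, $d\ge2$, under each of which every coordinate is $\mathcal N(0,1)$ and every pair of coordinates is jointly Gaussian. The covariances $\Sigma_P,\Sigma_Q$ are then correlation matrices, that is, positive semidefinite with unit diagonal. They may be singular. Applying the same invertible map to a coordinate in both domains leaves $\tau_{\rm add}$ unchanged, so the standardization loses no generality. Define

$$
\Phi_d(c)=\sup\{\tau_{\rm add}:\ (P,Q)\text{ is a Gaussian correlation shift on }\mathbb R^d\text{ with }\tau_{\rm lin}\le c\}.
$$

The following reduction is the Hermite expansion used by both Guo and Zhang (2022) and Dong and Ma (2022).

**Proposition 2.1.** *For a Gaussian correlation shift, $\tau_{\rm lin}$ is the least $c\ge 1$ with $\Sigma_Q\preceq c\Sigma_P$. Likewise, $\tau_{\rm add}$ is the least $\kappa$ with $\Sigma_Q^{\odot n}\preceq\kappa\,\Sigma_P^{\odot n}$ for all $n\ge1$. A ratio is infinite if no such number exists.*

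We recall the proof in Appendix A.1.

**Additional notations.** We write $\odot$ for the entrywise product, $M^{\odot n}$ for the entrywise power, and $[n]=\{1,\dots,n\}$. Tensors carry the Euclidean norm. We use the Schur product theorem throughout: if $M\preceq M'$ and $G\succeq0$, then $M\odot G\preceq M'\odot G$.

## 3 Main Results

Section 3.1 treats scalar features, and Section 3.2 derives a consequence for sparse Fourier models. Section 3.3 treats two blocks of features.

### 3.1 Features with Real Values

**Theorem 3.1.** *Every Gaussian correlation shift on $\mathbb R^d$ satisfies*

$$
\tau_{\rm add}\le 3d^5\,(2\tau_{\rm lin}-1)^{d-1}.
$$

*Equivalently, if $A,B$ are real $d\times d$ correlation matrices and $B\preceq cA$, then*

$$
B^{\odot n}\preceq 3d^5(2c-1)^{d-1}A^{\odot n}\qquad\text{for every }n\ge1.\tag{2}
$$

As an example, take Gaussian distributions with $\Sigma_P=(1-\varepsilon)\mathbf 1\mathbf 1^\top+\varepsilon I$ and $\Sigma_Q=(1-\varepsilon)\mathbf 1\mathbf 1^\top+\varepsilon R$, where $R\ne I$ is a correlation matrix. These describe $d$ accurate sensors whose errors become correlated at deployment. The density ratio is unbounded, and the eigenvalue bounds diverge as $\varepsilon\to0$. Since $\tau_{\rm lin}\le\lambda_{\max}(R)$, Theorem 3.1 gives a bound independent of $\varepsilon$. For well-conditioned sources the eigenvalue bounds remain better, and one can always use the smaller of the two.

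Gaussian marginals alone would not suffice. Let $x_2=\pm x_1$ under $P$, with an independent fair sign, and let $x_1,x_2$ be independent under $Q$. Then $\tau_{\rm lin}=1$, while $x_1^2-x_2^2$ shows that $\tau_{\rm add}=\infty$.

**Proof sketch of Theorem 3.1.** Put $p=1/c$ and $q=1-p$. The hypothesis says that $A=pB+qC$ for a correlation matrix $C$. Hence $A^{\odot n}$ is the average of the products obtained from $B^{\odot n}$ by replacing each factor by $C$ with probability $q$. We aim to perform the same random replacement on the target side.

Let $B$ be the Gram matrix of unit vectors $v_1,\dots,v_d$, so that $a^\top B^{\odot n}a=\|\sum_i a_iv_i^{\otimes n}\|^2$. We read the tensor factors one at a time, splitting each into its components parallel and orthogonal to a reference vector $v_j$. The orthogonal component annihilates the summand $i=j$, and after taking it we move to a new reference.

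The parallel component carries the scalar $\langle v_i,v_j\rangle$. At a random $q$-fraction of the positions we remove these scalars in pairs, using

$$
\langle v_i,v_j\rangle\langle v_i,v_k\rangle=\langle v_j,v_k\rangle-\langle v_i\wedge v_j,\,v_i\wedge v_k\rangle .
$$

Each wedge in the correction term also annihilates a summand. The source gives weight $p$ to an annihilating step. Our expansion gives it weight $1$ as an orthogonal component and weight $q$ as a wedge. Each of the at most $d-1$ such steps therefore costs

$$
(1+q)/p=2c-1 .
$$

It remains to control the inner products between wedges. We let two readers take turns, each with its own reference, so that every inner product joins one reader to the other. The resulting tensors have rank at most $d$ across this cut, and all the inner products together cost a single factor of $d$. The full proof is in Appendix A.2.

### 3.2 Sparse Fourier Models

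Letting the degree tend to infinity gives a statement about shifts that need not preserve marginals.

**Corollary 3.2.** *Let $g(\xi)=\sum_{j=1}^d a_je^{\mathrm i\langle\theta_j,\xi\rangle}$, with arbitrary $a_j\in\mathbb C$ and $\theta_j\in\mathbb R^k$. If $c>1$ and $0\preceq\Gamma_Q\preceq c\,\Gamma_P$, then*

$$
\mathbb E_{\mathcal N(0,\Gamma_Q)}|g|^2\le\Phi_d(c)\,\mathbb E_{\mathcal N(0,\Gamma_P)}|g|^2\le 3d^5(2c-1)^{d-1}\,\mathbb E_{\mathcal N(0,\Gamma_P)}|g|^2 .
$$

The bound depends neither on the dimension $k$ nor on the gaps between frequencies. The examples behind Theorem 4.1 show that it too is optimal up to a factor polynomial in $d$. The proof is in Appendix A.3.

### 3.3 Two Features with Multi-dimensional Gaussian Distribution

A *two-block shift* is a pair of centered Gaussian distributions of $x=(x_1,x_2)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ under which each block has identity covariance. The additive models are now $f_1(x_1)+f_2(x_2)$.

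**Theorem 3.3.** *Every two-block shift with $\lambda_{\min}(\Sigma_P)>0$ satisfies*

$$
\tau_{\rm add}\le 6+2\sqrt{\frac{\tau_{\rm lin}}{\lambda_{\min}(\Sigma_P)}} .
$$

Up to constants, this is the geometric mean of the linear ratio and the earlier bound $2/\lambda_{\min}(\Sigma_P)$. Because $\tau_{\rm lin}\le 2/\lambda_{\min}(\Sigma_P)$, its order is never worse than that of the earlier bound.

**Proof sketch of Theorem 3.3.** At Hermite degree $n$, a telescoping argument bounds the ratio by $6+2n\tau_{\rm lin}$. On the other hand, correlations decay with the degree, which bounds the ratio by $2+2/(n\lambda_{\min}(\Sigma_P))$. We take the smaller bound for each $n$. Details are in Appendix A.4.

## 4 Lower Bounds

We now show that Theorem 3.1 has the right base and exponent, and that Theorem 3.3 has the right order.

**Theorem 4.1.** *For all $d\ge2$ and $c>1$,*

$$
\Phi_d(c)\ge\max\left\{d,\ \frac{(2c-1)^{d-1}}{3\sqrt d}\right\}.
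$$

The construction uses $d$ nearly identical features and components of very high degree. In the limit, the model behaves like a sum of $d$ exponentials. When their frequencies merge, this sum becomes a Hermite polynomial of degree $d-1$, and the correlation shift acts on it as a change of variance. The first term in the maximum shows that a polynomial prefactor is needed even as $c\downarrow1$. The proof is in Appendix A.5.

**Theorem 4.2.** *For every $c\ge2$ and $0<\mu\le1/c$, there is a two-block shift with $d_1=d_2=2$, $\tau_{\rm lin}\le c$ and $\lambda_{\min}(\Sigma_P)=\mu$ such that*

$$
\tau_{\rm add}\ge\tfrac13\sqrt{c/\mu}.
$$

Here the blocks are nearly equal in the source and differ by a small rotation in the target. The rotation barely affects linear functions, but it reverses the sign of a harmonic polynomial of high degree. Letting $\mu\to0$ shows that no function of $\tau_{\rm lin}$ and the dimensions can bound $\tau_{\rm add}$ for blocks. The proof is in Appendix A.6.

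## 5 Related Works

The closest works are Dong and Ma (2022), whose setting we use, and Guo and Zhang (2022). Extending Lancaster (1957), the latter prove that linear and nonlinear correlation matrices of a pairwise Gaussian vector have the same extreme eigenvalues. Our question concerns the generalized eigenvalues of *two* distributions. Theorem 4.1 shows that the analogous equality fails by an exponential factor, and Theorem 3.1 gives its replacement.

Other results beyond bounded joint density ratios cover linear regression (Lei et al., 2021), additive predictors under heterogeneous shift (Simchowitz et al., 2023a), bilinear models (Simchowitz et al., 2023b), and polynomials (Kalavasis et al., 2024). The bounds for polynomials grow with the degree, whereas (2) is uniform in it.

Loewner monotonicity of entrywise powers was studied by FitzGerald and Horn (1977) and Guillot et al. (2015). In our setting monotonicity yields the factor $c^n$. Vybíral (2020) proved that $M^{\odot2}\succeq\mathbf 1\mathbf 1^\top/d$ for every real correlation matrix $M$. Our Lemma B.1 is a tensor form of the rank argument behind that inequality.

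Corollary 3.2 belongs to the family of inequalities of Turán (1984) and Nazarov (1994). For univariate sums observed on an interval, Zhang (2026) improved on Chen and Price (2019) and determined the growth exponent up to a constant factor. Our corollary concerns Gaussian weights, holds in every dimension, and has the optimal base. Eliminating summands one at a time is familiar from Newton interpolation and also underlies Zhang's proof. The passage from merging frequencies to polynomials, used in our lower bound, is standard in that literature.

## 6 Conclusions

Under Gaussian correlation shift, extrapolation of linear models implies extrapolation of all additive models of scalar features. The worst-case price is $(2\tau_{\rm lin}-1)^{d-1}$, up to a factor polynomial in $d$. For two vector-valued features the price has order $\sqrt{\tau_{\rm lin}/\lambda_{\min}(\Sigma_P)}$. Two questions remain open.

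1. What is the correct polynomial factor in (1)? Our lower bounds are consistent with $\Phi_d(c)\le\sum_{j<d}(2c-1)^j$.
2. What is the optimal joint dependence on $\tau_{\rm lin}$ and $\lambda_{\min}(\Sigma_P)$ for three or more blocks?

## A Missing Proofs

### A.1 Proof of Proposition 2.1

The first claim follows from $\mathbb E_P[(a^\top x)^2]=a^\top\Sigma_Pa$ and the same identity for $Q$. The ratio is at least $1$ because the diagonals agree.

Let $H_n$ be the orthonormal Hermite polynomials for $\mathcal N(0,1)$. A standard Gaussian pair with correlation $\rho\in[-1,1]$ satisfies $\mathbb E[H_n(x_i)H_m(x_j)]=\rho^n$ if $n=m$, and $0$ otherwise. Expanding $f_i=\sum_n[a_n]_iH_n$ gives

$$
\mathbb E_P[f^2]=\sum_{n\ge0}a_n^\top\Sigma_P^{\odot n}a_n,
$$

and likewise for $Q$. The terms with $n=0$ agree. So any $\kappa$ that works for all $n\ge1$ bounds $\tau_{\rm add}$. Models of a single degree give the converse. ∎

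### A.2 Proof of Theorem 3.1

By Proposition 2.1 it suffices to prove (2). If $c=1$, then $A-B$ is positive semidefinite with trace zero, so $A=B$. Assume $c>1$, fix $n\ge1$, and set

$$
p=1/c,\qquad q=1-p,\qquad\gamma=2c-1,\qquad C=(A-pB)/q .
$$

Then $C$ is a correlation matrix and $(1+q)/\gamma=p$.

Choose unit vectors $v_1,\dots,v_d$ and $z_1,\dots,z_d$ in $\mathbb R^d$ with Gram matrices $B$ and $C$, respectively. Let $b_j$ be the $j$-th column of $B$, and define

$$
y_{ij}=v_i-B_{ij}v_j,\qquad \omega_{ij}=\tfrac1{\sqrt2}(v_i\otimes v_j-v_j\otimes v_i).
$$

Direct computation gives

$$
y_{ij}\perp v_j,\qquad y_{jj}=0,\qquad\omega_{jj}=0,\qquad\langle y_{ij},y_{i'j}\rangle=\langle\omega_{ij},\omega_{i'j}\rangle=B_{ii'}-B_{ij}B_{i'j},\tag{3}
$$

$$
B_{ij}B_{ik}=\langle v_j\otimes z_i,\,v_k\otimes z_i\rangle-\langle\omega_{ij},\omega_{ik}\rangle .\tag{4}
$$

**Step 1: words and their Gram matrices.** Let $E=(\mathbb R^d\otimes\mathbb R^d)\oplus(\mathbb R^d\otimes\mathbb R^d)$, and let $\Theta=I\oplus(-I)$ act on $E$. We use words in four letters, read with a pointer $j\in[d]$. For each index $i\in[d]$, a letter produces an output vector in $\mathbb R^d$ and may also store a vector in $E$.

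| Letter $\ell$ | Output | Stored vector | Pointer then moves | $M_{\ell,j}$ | Weight $\pi(\ell)$ |
|---|---|---|---|---|---|
| $\mathsf S$ (stay) | $B_{ij}v_j$ | none | no | $b_jb_j^\top$ | $p$ |
| $\mathsf J$ (jump) | $y_{ij}$ | none | yes | $B-b_jb_j^\top$ | $1/\gamma$ |
| $\mathsf D$ (delete) | $v_j$ | $(v_j\otimes z_i,\,0)$ | no | $C$ | $q$ |
| $\mathsf W$ (wedge) | $v_j$ | $(0,\,\omega_{ij})$ | yes | $B-b_jb_j^\top$ | $q/\gamma$ |

Here $M_{\ell,j}$ is the Gram matrix, as $i$ ranges over $[d]$, of the output tensored with the stored vector (if any). For every $j$,

$$
\sum_{\ell\ne\mathsf D}\pi(\ell)M_{\ell,j}=pB,\qquad\sum_{\ell}\pi(\ell)M_{\ell,j}=A.\tag{5}
$$

In a *left word* the pointer starts at $1$ and each move increases it by one. In a *right word* it starts at $d$ and each move decreases it by one. Pointers are taken modulo $d$.

Let $h(w)$ be the number of storing letters, $\mathsf D$ or $\mathsf W$, in a word $w$. For a left word $w$, let

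$$
L_w(i)\in(\mathbb R^d)^{\otimes|w|}\otimes E^{\otimes h(w)}
$$

be the tensor product of its outputs, in order, followed by its stored vectors, in order. Define $R_{w'}(i)$ in the same way for a right word $w'$.

For a pair $(w,w')$, let $G_{w,w'}\succeq0$ be the Gram matrix of the vectors $L_w(i)\otimes R_{w'}(i)$, $i\in[d]$. It is the entrywise product of the matrices $M_{\ell,j}$ along both words. Let $\pi(w,w')$ be the product of the weights of all letters, and let $r(w,w')$ be the total number of pointer moves.

By (3), a move from pointer value $j$ makes the vector with $i=j$ vanish. The two pointers start at opposite ends of $[d]$. Therefore

$$
\begin{aligned}
r(w,w')\ge d&\ \Longrightarrow\ G_{w,w'}=0,\\
r(w,w')=d-1&\ \Longrightarrow\ G_{w,w'}\text{ is supported on one diagonal entry.}
\end{aligned}\tag{6}
$$

Call a pair *live* if $r(w,w')\le d-1$.

**Step 2: an exact expansion.** Place the letters of a left word at positions $1,2,\dots$, and those of a right word at positions $n,n-1,\dots$. Consider two families of pairs.

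- $\mathcal T_0$ consists of the pairs with $|w|+|w'|=n$ and $h(w)=h(w')$ in which $w'$ is empty or ends in a storing letter.
- $\mathcal T_1$ consists of the pairs with $|w|+|w'|=n-1$ and $h(w)=h(w')$. We call the uncovered position $|w|+1$ the *gap*.

Fix a set $\sigma\subseteq[n]$ of *marked* positions. A pair is *admissible* for $\sigma$ if every $\mathsf S$ is at an unmarked position, every $\mathsf D$ and $\mathsf W$ is at a marked position, and the gap (if any) is marked. The letter $\mathsf J$ is allowed anywhere. Write $\mathcal T_0(\sigma),\mathcal T_1(\sigma)$ for the admissible pairs.

Let $\operatorname{Con}$ be the linear map that contracts the $s$-th stored vector on the left with the $s$-th stored vector on the right, for every $s$, using the form $\langle\cdot,\Theta\,\cdot\rangle$. It leaves the outputs at their positions. We claim that for every $i$,

$$
v_i^{\otimes n}=\sum_{\mathcal T_0(\sigma)}\operatorname{Con}\big(L_w(i)\otimes R_{w'}(i)\big)+\sum_{\mathcal T_1(\sigma)}\operatorname{Con}\big(L_{w\mathsf S}(i)\otimes R_{w'}(i)\big),\tag{7}
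$$

where $w\mathsf S$ is $w$ with $\mathsf S$ appended in the gap.

To prove this, expand $v_i^{\otimes n}$ by the following branching procedure. A left and a right reader work inward from the two ends, and the left reader is active first.

1. The active reader, with pointer $j$, splits its next factor as $v_i=y_{ij}+B_{ij}v_j$.
2. In the branch $y_{ij}$, it records $\mathsf J$ and continues.
3. In the branch $B_{ij}v_j$, it records $\mathsf S$ and continues if the position is unmarked. It halts if the position is marked.
4. When the left reader halts, the right reader becomes active.
5. When both have halted, with pointers $j$ and $k$, the scalar $B_{ij}B_{ik}$ is at once replaced by the two terms of (4). Both readers record $\mathsf D$ in the first branch, and both record $\mathsf W$ in the second. The left reader then becomes active again.

A branch ends when no unread position remains. Each operation preserves the sum over branches, and $\Theta$ accounts for the minus sign in (4).

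If the left reader is not halted at the end, the record is a pair in $\mathcal T_0(\sigma)$. If it is halted, the record is a pair in $\mathcal T_1(\sigma)$, and the gap holds $B_{ij}v_j$, which is the output of $\mathsf S$. Conversely, an admissible pair whose two words have the same sequence of storing letters comes from exactly one branch. That branch is found by cutting both words after each storing letter and alternating the pieces. Every other admissible pair contributes zero to (7), because a stored $\mathsf D$ contracts to zero against a stored $\mathsf W$. This proves (7).

**Step 3: a matrix inequality for fixed marks.** Group the pairs in (7) into classes according to the triple $(e,t,h)$, where the pair lies in $\mathcal T_e(\sigma)$, $t=|w|$, and $h=h(w)$.

*At most $\binom{d+1}2$ classes contain a live pair.* Let $u,u'$ be the numbers of letters $\mathsf J$ at marked positions in $w,w'$. Counting marked positions gives

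$$
|\sigma|=2h+e+u+u',
$$

so $(u,u')$ determines both $h$ and $e\in\{0,1\}$. The word $w'$ covers exactly $h+u'$ marked positions. If $e=0$, it ends at the last of these, or is empty when there are none. If $e=1$, the gap is the next marked position. In both cases $t$ is determined as well. A live pair has $u+u'\le d-1$, which leaves $\binom{d+1}2$ possibilities.

*Within a class, different words are orthogonal.* Each class is a Cartesian product $\mathcal W\times\mathcal W'$ of sets of words. Let $w\ne\tilde w$ lie in $\mathcal W$. At their first difference, they have the same pointer and have stored the same number of vectors. By admissibility, either exactly one of the two letters is $\mathsf J$, or the letters are $\mathsf D$ and $\mathsf W$. In the first case the outputs are orthogonal by (3). In the second case the stored vectors occupy the same tensor factor and are orthogonal. Hence $L_w(i)\perp L_{\tilde w}(i')$ for all $i,i'$. This remains true after appending $\mathsf S$, and the same argument applies to right words.

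Now fix $a\in\mathbb R^d$ and a class with $e=0$. Its contribution to $\sum_ia_iv_i^{\otimes n}$ is $\operatorname{Con}Y$, where

$$
Y=\sum_{i=1}^da_i\Big(\sum_{w\in\mathcal W}L_w(i)\Big)\otimes\Big(\sum_{w'\in\mathcal W'}R_{w'}(i)\Big).
$$

Lemma B.1 and orthogonality give

$$
\|\operatorname{Con}Y\|^2\le d\,\|Y\|^2=d\sum_{\mathcal W\times\mathcal W'}a^\top G_{w,w'}\,a .
$$

For $e=1$ the same holds with $w\mathsf S$ in place of $w$. Classes without a live pair contribute zero by (6). Applying Cauchy–Schwarz over the remaining classes, we obtain

$$
B^{\odot n}\preceq d\binom{d+1}2\Big(\sum_{\mathcal T_0(\sigma)}G_{w,w'}+\sum_{\mathcal T_1(\sigma)}G_{w\mathsf S,w'}\Big).\tag{8}
$$

**Step 4: averaging over the marks.** Mark each position independently with probability $q$. A given pair in $\mathcal T_e$ is admissible with probability

$$
q^e\,p^{\#\mathsf S}q^{\#\mathsf D+\#\mathsf W}=q^e\,\gamma^{r(w,w')}\pi(w,w'),
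$$

where $\#$ counts letters in $w$ and $w'$ together.

By Lemma B.2, the event $\mathcal G=\{|\sigma|\ge\lfloor qn\rfloor\}$ has probability at least $1/2$. Suppose a live pair in $\mathcal T_1$ with $l=\#\mathsf D$ is admissible for some $\sigma\in\mathcal G$. Then $\lfloor qn\rfloor\le|\sigma|\le l+r(w,w')+1\le l+d$, and so

$$
qn\le(d+1)(l+1).\tag{9}
$$

Let $\mathcal T_1^*$ be the set of live pairs in $\mathcal T_1$ that satisfy (9). Multiplying (8) by the indicator of $\mathcal G$ and taking expectations gives

$$
B^{\odot n}\preceq d^2(d+1)\,(Z_0+Z_1),\tag{10}
$$

where

$$
Z_0=\sum_{\mathcal T_0}\gamma^{r(w,w')}\pi(w,w')\,G_{w,w'},\qquad Z_1=q\sum_{\mathcal T_1^*}\gamma^{r(w,w')}\pi(w,w')\,G_{w\mathsf S,w'} .
$$

**Step 5: bounding $Z_0$.** Grow a pair from two empty words by appending $n$ letters one at a time. Append to $w$ whenever $h(w)=h(w')$, and to $w'$ otherwise. By the second identity in (5), each step multiplies the sum of $\pi(w,w')G_{w,w'}$ over all outcomes entrywise by $A$. The sum over the $4^n$ final outcomes is therefore $A^{\odot n}$. These outcomes include every pair in $\mathcal T_0$, and all terms are positive semidefinite. Together with (6), this gives

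$$
Z_0\preceq\gamma^{d-1}A^{\odot n}.\tag{11}
$$

**Step 6: bounding $Z_1$.** We have $G_{w\mathsf S,w'}=b_jb_j^\top\odot G_{w,w'}$, where $j$ is the final pointer of $w$. We claim that every live pair, with $r=r(w,w')$, satisfies

$$
\gamma^{r}\,G_{w\mathsf S,w'}\preceq\gamma^{d-1}A\odot G_{w,w'}.\tag{12}
$$

If $r\le d-2$, this follows from $b_jb_j^\top\preceq B\preceq cA\preceq\gamma A$. If $r=d-1$, it follows from (6) and $B_{ij}^2\le1=A_{ii}$.

Next, list the $n-1$ letters of a pair in $\mathcal T_1^*$ in order of position, skipping the gap. Let $\Delta\subseteq[n-1]$ be the places occupied by $\mathsf D$, and put $l=|\Delta|$ and $t=|w|$. For fixed $(\Delta,t)$, sum $\pi(w,w')G_{w,w'}$ over *all* choices of the other letters from $\{\mathsf S,\mathsf J,\mathsf W\}$. Applying the first identity in (5), from the last letter of each word to the first, shows that this sum equals

$$
N_l:=(pB)^{\odot(n-1-l)}\odot(qC)^{\odot l}.
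$$

We now count the choices of $(\Delta,t)$ that can occur for a given $l$. Put $k=|\Delta\cap[t]|$. Since $h(w)=h(w')$ and there are at most $d-1$ letters $\mathsf W$, we have $|2k-l|\le d-1$. Thus $k$ takes at most $d$ values. For each of them, the number of choices is at most

$$
\sum_{t=0}^{n-1}\binom tk\binom{n-1-t}{l-k}=\binom n{l+1}.
$$

By (9), $q\binom n{l+1}=\frac{qn}{l+1}\binom{n-1}l\le(d+1)\binom{n-1}l$. Hence

$$
q\sum_{\mathcal T_1^*}\pi(w,w')\,G_{w,w'}\preceq d(d+1)\sum_{l=0}^{n-1}\binom{n-1}lN_l=d(d+1)\,A^{\odot(n-1)}.
$$

Combining this with (12),

$$
Z_1\preceq d(d+1)\,\gamma^{d-1}A^{\odot n}.\tag{13}
$$

Finally, (10), (11) and (13) give

$$
B^{\odot n}\preceq d^2(d+1)(d^2+d+1)\,\gamma^{d-1}A^{\odot n}.
$$

For $d\ge2$ the prefactor is at most $\frac32\cdot\frac74\,d^5\le3d^5$. ∎

### A.3 Proof of Corollary 3.2

For $\Gamma\succeq0$, let $K_\Gamma$ be the matrix with entries $\exp\big(-\frac12(\theta_i-\theta_j)^\top\Gamma(\theta_i-\theta_j)\big)$. It is a real correlation matrix, and $\mathbb E_{\mathcal N(0,\Gamma)}|g|^2=a^*K_\Gamma a$.

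With $p=1/c$ and $q=1-p$, write $\Gamma_P=p\Gamma_Q+q\Gamma'$, where $\Gamma'\succeq0$. Define the correlation matrices

$$
B_n=K_{\Gamma_Q/n},\qquad A_n=pB_n+qK_{\Gamma'/n}.
$$

Since $B_n\preceq cA_n$, Proposition 2.1 applied to $\mathcal N(0,A_n)$ and $\mathcal N(0,B_n)$ gives

$$
K_{\Gamma_Q}=B_n^{\odot n}\preceq\Phi_d(c)A_n^{\odot n}.
$$

The entries of $A_n$ are $1-\frac1{2n}(\theta_i-\theta_j)^\top\Gamma_P(\theta_i-\theta_j)+O(n^{-2})$, so $A_n^{\odot n}\to K_{\Gamma_P}$. This proves the first inequality. The second is Theorem 3.1. ∎

### A.4 Proof of Theorem 3.3

Write $c=\tau_{\rm lin}$ and $\mu=\lambda_{\min}(\Sigma_P)$. Pad the smaller block with independent standard Gaussian coordinates in both domains. This preserves $c$ and $\mu$ and cannot decrease $\tau_{\rm add}$. So we may assume $d_1=d_2=k$.

Let $U=\mathbb E_P[x_1x_2^\top]$ and $V=\mathbb E_Q[x_1x_2^\top]$. After an orthogonal change of coordinates in each block, $U=\operatorname{diag}(u_1,\dots,u_k)$ with $u_s\ge0$. The eigenvalues of $\Sigma_P$ are $1\pm u_s$, so $u_s\le1-\mu$. Also $\|V\|_{\rm op}\le1$.

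The Wiener chaos expansion (Janson, 1997, Chapters 2–4) represents $f_1,f_2$ by symmetric tensors $g_n,g_n'\in(\mathbb R^k)^{\otimes n}$ such that

$$
\mathbb E_P[f^2]=\sum_{n\ge0}\mathcal E_U(g_n,g_n'),\qquad\mathcal E_U(g,g')=\|g\|^2+\|g'\|^2+2\langle g,U^{\otimes n}g'\rangle .
$$

The same formula holds for $Q$ with $V$ in place of $U$. The terms with $n=0$ agree. Fix $n\ge1$, and let $\kappa_n$ be the supremum of $\mathcal E_V/\mathcal E_U$ over all pairs of tensors, symmetric or not. Since $(1-\mu)^n\le1/(1+n\mu)$,

$$
\kappa_n\le\frac2{1-(1-\mu)^n}\le2+\frac2{n\mu}.\tag{14}
$$

For the second bound, index tensor entries by $\alpha\in[k]^n$, and put $u_\alpha=\prod_su_{\alpha_s}$ and $\delta_\alpha=\sum_s(1-u_{\alpha_s})$. Then $1-u_\alpha\ge1-e^{-\delta_\alpha}\ge\frac12\min\{1,\delta_\alpha\}$. Decompose

$$
(g,g')=(T_0,T_0)+(T_1,-T_1)+(T_2,-T_2),
$$

with $T_1$ supported on $\{\delta_\alpha>1\}$ and $T_2$ on $\{\delta_\alpha\le1\}$. The three pieces are orthogonal for $\mathcal E_U$. Their $\mathcal E_U$-values are at least $2\|T_0\|^2$, $\|T_1\|^2$ and $\sum_\alpha\delta_\alpha[T_2]_\alpha^2$, respectively. Since $\mathcal E_V(T,\pm T)\le4\|T\|^2$, the first two pieces have ratios at most $2$ and $4$.

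For the third piece, choose isometries $\iota_1,\iota_2:\mathbb R^k\to\mathbb R^{2k}$ with $\iota_1^\top\iota_2=V$, for instance the two column blocks of $\Sigma_Q^{1/2}$. For every $z\in\mathbb R^k$,

$$
\|(\iota_1-\iota_2)z\|^2=\mathbb E_Q[(z^\top x_1-z^\top x_2)^2]\le2c\,z^\top(I-U)z .
$$

Write $\iota_1^{\otimes n}-\iota_2^{\otimes n}=\sum_{s=1}^n\iota_1^{\otimes(s-1)}\otimes(\iota_1-\iota_2)\otimes\iota_2^{\otimes(n-s)}$. Cauchy–Schwarz then gives

$$
\mathcal E_V(T_2,-T_2)=\|(\iota_1^{\otimes n}-\iota_2^{\otimes n})T_2\|^2\le2cn\sum_\alpha\delta_\alpha[T_2]_\alpha^2 ,
$$

so the third piece has ratio at most $2cn$.

By the triangle inequality for $\mathcal E_V^{1/2}$ and Cauchy–Schwarz, $\kappa_n$ is at most the sum of the three ratios, which is $6+2cn$. Combining this with (14),

$$
\kappa_n\le6+2\min\{cn,\,1/(n\mu)\}\le6+2\sqrt{c/\mu}.\qquad∎
$$

### A.5 Proof of Theorem 4.1

We use the first inequality of Corollary 3.2 in dimension one, with $\Gamma_P=1$. Let $Z\sim\mathcal N(0,1)$.

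First take $\Gamma_Q=0$ and $g(\xi)=\sum_{j=1}^de^{\mathrm ijR\xi}$. Then $|g(0)|^2=d^2$, while $\mathbb E|g(Z)|^2\to d$ as $R\to\infty$. Hence $\Phi_d(c)\ge d$.

Next take $\Gamma_Q=c$, $m=d-1$, and

$$
g_\varepsilon(\xi)=H_m\Big(\frac{e^{\mathrm i\varepsilon\xi}-1}{\mathrm i\varepsilon}\Big).
$$

This is a sum of $d$ exponentials. The argument of $H_m$ has modulus at most $|\xi|$ and tends to $\xi$ as $\varepsilon\to0$. By dominated convergence, $\Phi_d(c)\ge\mathbb E[H_m(\sqrt cZ)^2]$.

To evaluate this expectation, use $\sum_nH_n(\xi)s^n/\sqrt{n!}=e^{s\xi-s^2/2}$ and

$$
\mathbb E\big[e^{(s+t)\sqrt cZ-s^2/2-t^2/2}\big]=e^{cst+(c-1)(s^2+t^2)/2}.
$$

Comparing coefficients of $s^mt^m$ gives

$$
\mathbb E[H_m(\sqrt cZ)^2]=\sum_{0\le 2k\le m}\binom m{2k}\binom{2k}k4^{-k}\,c^{m-2k}(c-1)^{2k}.
$$

The standard bound $\binom{2k}k4^{-k}\ge1/(2\sqrt k)$ for $k\ge1$ shows that $\binom{2k}k4^{-k}\ge1/\sqrt{2d}$ throughout the sum. The even terms of the binomial expansion add up to $\frac12\big((2c-1)^m+1\big)$. Therefore

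$$
\Phi_d(c)\ge\frac{(2c-1)^m+1}{2\sqrt{2d}}\ge\frac{(2c-1)^{d-1}}{3\sqrt d}.\qquad∎
$$

### A.6 Proof of Theorem 4.2

Let $n=\lceil\pi/\sqrt{\mu(c-1)}\rceil$ and $\phi=\pi/n$. Then $\phi^2\le\mu(c-1)$. Since $\mu(c-1)\le1$, we also have $n\le(\pi+1)/\sqrt{\mu(c-1)}$.

Let the cross-covariance of the blocks be $U=(1-\mu)I_2$ under $P$, and the rotation $V$ through the angle $\phi$ under $Q$. Then $\lambda_{\min}(\Sigma_P)=\mu$. The condition $\Sigma_Q\preceq c\Sigma_P$ is equivalent to $\|cU-V\|_{\rm op}\le c-1$. It holds because $c\mu\le1\le c-1$ gives

$$
\|cU-V\|_{\rm op}^2=(c-1-c\mu)^2+2c(1-\mu)(1-\cos\phi)\le(c-1)^2-c\mu(c-1)+c\phi^2\le(c-1)^2 .
$$

Identify $\mathbb R^2$ with $\mathbb C$. Let $\psi(z)=\operatorname{Re}z^n$, $\nu=\mathbb E[\psi(x_1)^2]>0$, and $f(x)=\psi(x_1)-\psi(x_2)$.

Under $Q$, the block $x_2$ is a rotation of $x_1$ through an angle of size $\pi/n$. So $\psi(x_2)=-\psi(x_1)$ and $\mathbb E_Q[f^2]=4\nu$.

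Under $P$, the block $x_2$ equals $(1-\mu)x_1$ plus independent isotropic Gaussian noise. Since $\psi$ is harmonic and homogeneous, $\mathbb E_P[\psi(x_2)\mid x_1]=(1-\mu)^n\psi(x_1)$. Hence $\mathbb E_P[f^2]=2\nu\big(1-(1-\mu)^n\big)\le2\nu n\mu$.

Using $c-1\ge c/2$, we conclude that

$$
\tau_{\rm add}\ge\frac2{n\mu}\ge\frac2{\pi+1}\sqrt{\frac{c-1}\mu}\ge\frac13\sqrt{\frac c\mu}.\qquad∎
$$

## B Helper Lemmas

**Lemma B.1.** *Let $X,X',F$ be finite-dimensional Euclidean spaces, and let $O$ be an orthogonal map of $F$. Define the linear map $\operatorname{Con}$ by*

$$
(x\otimes e)\otimes(x'\otimes e')\longmapsto\langle e,Oe'\rangle\,x\otimes x'.
$$

*If $Y=\sum_{i=1}^dL_i\otimes R_i$ with $L_i\in X\otimes F$ and $R_i\in X'\otimes F$, then $\|\operatorname{Con}Y\|^2\le d\,\|Y\|^2$.*

*Proof.* As a matrix indexed by $X\otimes F$ and $X'\otimes F$, the tensor $Y$ has rank at most $d$. Take a singular value decomposition $Y=\sum_{k}s_k\tilde L_k\otimes\tilde R_k$ with at most $d$ terms, unit vectors $\tilde L_k,\tilde R_k$, and $\sum_ks_k^2=\|Y\|^2$. View $\tilde L_k,\tilde R_k$ as matrices with columns indexed by $F$. Then $\operatorname{Con}(\tilde L_k\otimes\tilde R_k)=\tilde L_kO\tilde R_k^\top$, which has Frobenius norm at most $1$. Hence $\|\operatorname{Con}Y\|\le\sum_ks_k\le\sqrt d\,\|Y\|$. ∎

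In Appendix A.2 the lemma is applied with $F=E^{\otimes h}$ and $O=\Theta^{\otimes h}$.

**Lemma B.2** (Kaas and Buhrman, 1980). *Every median of a binomial random variable $X$ with parameters $n,q$ lies in $[\lfloor nq\rfloor,\lceil nq\rceil]$. In particular, $\Pr[X\ge\lfloor nq\rfloor]\ge1/2$.*
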